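# Accelerated Incremental Gradient Descent using a Half-Updated Gradient Table: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Shang and Jiao (2019) state that AIGD, a momentum variant of SAGA that stores only a gradient table, reduces the objective gap of strongly convex finite sums at an accelerated rate. We show that their theorem is false for AIGD itself, already on a two-dimensional quadratic. We therefore repair the algorithm and prove the whole conclusion of the theorem for the repaired method. The assumptions, both stated rates, the memory and the number of gradient evaluations are unchanged, and the leading constant is 4. The proof consists of one lemma and the sum of two inequalities.

## 1 Introduction

Incremental gradient methods such as SAGA [Defazio *et al.*, 2014] address the composite problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

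where each $f_i$ is convex and $L$-smooth and $h$ is $\mu$-strongly convex. With $\kappa=L/\mu$, SAGA reaches accuracy $\epsilon$ in $\mathcal O((n+\kappa)\log(1/\epsilon))$ gradient evaluations. Katyusha [Allen-Zhu, 2018], MiG [Zhou *et al.*, 2018] and their loopless relatives [Kovalev *et al.*, 2020; Li, 2021] replace $\kappa$ by $\sqrt{n\kappa}$, but they repeatedly compute full gradients.

Acceleration with a table has had other costs. Point-SAGA [Defazio, 2016] needs the proximal map of each component. RGEM [Lan and Zhou, 2018] and SSNM [Zhou *et al.*, 2019] keep a separate point for each component, and their sharpest guarantees concern the distance to the minimizer $x^\star$.

AIGD [Liu *et al.*, 2019] was designed to avoid these costs. It stores only gradients, and an iteration uses two gradient evaluations and one proximal step. Theorem 1 of that paper asserts

$$\mathbb E[F(x_K)-F(x^\star)]\le O(\rho^K)\,[F(x_0)-F(x^\star)],\qquad
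\rho=\begin{cases}\big(1+1/\sqrt{3n\kappa}\big)^{-1},& n<3\kappa/4,\\[2pt] 1-\dfrac{3}{4n},& n\ge 3\kappa/4.\end{cases}\tag{2}$$

**Contributions:** Our question is: *does (2) have a short proof?* The answer has two parts.

- For AIGD as published, it has no proof. The first case of (2) fails for every choice of step sizes and of momentum weights in $(0,1)$ (Theorem 2). A change of algorithm is thus necessary.
- For a repaired method with the same memory and gradient cost, both cases of (2) hold with $4\rho^K$ in place of $O(\rho^K)$ (Theorem 1). A single one-step contraction covers both cases.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $g^*(c)=\sup_x\{\langle c,x\rangle-g(x)\}$ for the convex conjugate, and $\operatorname{prox}_{sh}(z)=\arg\min_u\{h(u)+\|u-z\|^2/(2s)\}$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.*

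**Assumption 2.** *The function $h$ is proper, closed and $\mu$-strongly convex, with $\mu>0$, and $h(x_0)<\infty$.*

Apart from first-order optimality conditions, we use only the following textbook facts [Beck, 2017, Theorems 4.20, 5.8 and 5.26].

**Property 1.** *If $g$ is convex and $M$-smooth, then for all $x,y$,*

$$\frac1{2M}\|\nabla g(x)-\nabla g(y)\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\frac M2\|x-y\|^2 .$$

**Property 2.** *A proper closed convex function $g$ is finite and $M$-smooth if and only if $g^*$ is $(1/M)$-strongly convex. In that case $a=\nabla g(y)$ implies $g^*(a)=\langle a,y\rangle-g(y)$ and $y\in\partial g^*(a)$.*

## 3 Accelerated Incremental Gradient Descent, Repaired

### 3.1 Two Momentum Weights and a Half Update

The method keeps a table of vectors $\alpha_1,\dots,\alpha_n$ and their mean $\bar\alpha$.

---

**Algorithm 1** Repaired AIGD for Strongly Convex Objectives

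**Input:** $x_0$, the number of iterations $K$, and a batch size $b\in\{1,\dots,n\}$.

**Initialize:** $z_0=x_0$, $\alpha_i^0=\nabla f_i(x_0)$ for all $i$, and

$$\nu=\frac b{2n},\qquad \tau=\min\Big\{1,\sqrt{\tfrac{3}{4\nu\kappa}}\Big\},\qquad \theta=\nu\tau,\qquad \eta=\frac{2\theta}{3\mu},\qquad s=\frac{\eta}{1-\theta}.$$

**For** $k=1,\dots,K$:

1. Set $u_k=\operatorname{prox}_{sh}(z_{k-1}-s\bar\alpha^{k-1})$.
2. Set $y_k=\tau u_k+(1-\tau)x_{k-1}$ and $x_k=\theta u_k+(1-\theta)x_{k-1}$.
3. Draw a uniformly random set $S_k$ of $b$ indices, independently of the past. Compute $r_i=\nabla f_i(y_k)-\alpha_i^{k-1}$ for $i\in S_k$.
4. Set $z_k=u_k-\frac\eta b\sum_{i\in S_k}r_i$.
5. Set $\alpha_i^k=\alpha_i^{k-1}+r_i/2$ for $i\in S_k$, and keep the other entries.

**Output:** $x_K$.

---

**Remark 1.** *There are three changes from AIGD. First, AIGD uses one momentum weight for both $y_k$ and $x_k$. Here the weights differ by the factor $\nu$, so that*

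$$x_k=(1-\nu)x_{k-1}+\nu y_k .\tag{3}$$

*Second, a sampled entry moves only halfway to the new gradient. In expectation each entry then moves a fraction $\nu$ of the way to $\nabla f_i(y_k)$, in step with (3). Third, the sampled correction is applied after the proximal step.*

### 3.2 Comparison with Dual-Free SDCA, RGEM and SSNM

- The damped table update and identity (5) below come from dual-free SDCA [Shalev-Shwartz, 2015], which is not accelerated.
- Steps 1 and 4 are gradient extrapolation as in RGEM, the closest accelerated method. We write them in the prediction and correction form used, for example, by Condat and Richtárik [2023]. RGEM queries each component at its own point. Its bound on the objective gap has a factor $\max\{n,\kappa\}$ and half the exponent of its distance bound.
- Pulling $y_k$ towards an anchor to pay for the sampling error is the negative momentum of Katyusha and MiG. Replacing a table of points by one vector that follows its mean appears in the comparison of SAGA with Finito in [Defazio *et al.*, 2014].
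- The proof for SSNM uses a second independent sample, a variance lemma, a tuned Young inequality, a linear correction to the potential, and two parameter regimes. It ends with a distance bound. Our proof replaces these steps by Lemma 1 and bounds the objective gap directly. We have not found the potential of Lemma 1 in earlier work.

### 3.3 Complexity Analysis

After the $n$ initial gradients, which AIGD also computes, an iteration costs $b$ gradients, one proximal step and $O(bd)$ arithmetic. For $b=2$ this is the cost of an AIGD iteration. If $f_i$ depends on $x$ only through its inner product with a data vector, then $\alpha_i$ remains a multiple of that vector, and the table takes $n$ scalars.

## 4 Convergence Analysis

The proof rests on an upper bound for $f_i(x)$ that also measures the error of a table entry $\alpha$:

$$\Phi_i(x,\alpha):=\sup_{c\in\mathbb R^d}\Big\{\langle c,x\rangle-f_i^*(c)+\frac1{4L}\|c-\alpha\|^2\Big\}.$$

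Without the last term, the supremum would equal $f_i(x)$.

**Lemma 1** (Table Potential)**.** *Let $x,y,\alpha\in\mathbb R^d$, $a=\nabla f_i(y)$ and $r=a-\alpha$. Then $\Phi_i(y,a)=f_i(y)$, and*

$$\Phi_i(x,\alpha)\ge f_i(y)+\langle a,x-y\rangle+\frac{\|r\|^2}{4L}.\tag{4}$$

*Let $0<\nu\le1/2$ and $x^+=(1-\nu)x+\nu y$. Let $\alpha^+=\alpha+r/2$ with probability $2\nu$, and $\alpha^+=\alpha$ otherwise. Then*

$$\mathbb E\|\alpha^+\|^2=(1-\nu)\|\alpha\|^2+\nu\|a\|^2-\frac\nu2\|r\|^2,\tag{5}$$

$$\mathbb E\,\Phi_i(x^+,\alpha^+)\le(1-\nu)\Phi_i(x,\alpha)+\nu f_i(y).\tag{6}$$

*Proof.* Choosing $c=a$ gives (4). By Property 2,
$$\langle c,y\rangle-f_i^*(c)\le f_i(y)-\frac{\|c-a\|^2}{2L}\quad\text{for all }c,$$
with equality at $c=a$. Hence $\Phi_i(y,a)=f_i(y)$. Identity (5) follows from $\|\alpha+r/2\|^2=\frac12\|\alpha\|^2+\frac12\|a\|^2-\frac14\|r\|^2$.

Expanding the square in the definition of $\Phi_i$ gives

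$$\Phi_i(x,\alpha)=\psi\Big(x-\frac{\alpha}{2L}\Big)+\frac{\|\alpha\|^2}{4L},\qquad \psi:=\Big(f_i^*-\frac{\|\cdot\|^2}{4L}\Big)^* .$$

The function being conjugated is proper, closed and $\frac1{2L}$-strongly convex, so $\psi$ is convex and $2L$-smooth. The random point $p=x^+-\alpha^+/(2L)$ satisfies

$$\mathbb Ep=(1-\nu)\Big(x-\frac\alpha{2L}\Big)+\nu\Big(y-\frac a{2L}\Big),\qquad \mathbb E\|p-\mathbb Ep\|^2\le2\nu\Big\|\frac r{4L}\Big\|^2 .$$

Smoothness and then convexity of $\psi$ yield

$$\mathbb E\psi(p)\le\psi(\mathbb Ep)+\frac{\nu\|r\|^2}{8L}\le(1-\nu)\psi\Big(x-\frac\alpha{2L}\Big)+\nu\psi\Big(y-\frac a{2L}\Big)+\frac{\nu\|r\|^2}{8L}.$$

Add (5) divided by $4L$. The terms in $\|r\|^2$ cancel, and the right side becomes $(1-\nu)\Phi_i(x,\alpha)+\nu\Phi_i(y,a)$. This is (6). □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $K\ge0$,*

$$\mathbb E[F(x_K)-F(x^\star)]\le4(1-\theta)^K[F(x_0)-F(x^\star)],\qquad \theta=\min\Big\{\frac b{2n},\sqrt{\frac{3b}{8n\kappa}}\Big\}.$$

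*With $\rho$ as in (2), we have $1-\theta\le\rho$ for $b=2$, and $(1-\theta)^2\le\rho$ for $b=1$. For either choice, an expected gap of at most $\epsilon\le\frac12[F(x_0)-F(x^\star)]$ is reached within*

$$\mathcal O\Big((n+\sqrt{n\kappa})\log\frac{F(x_0)-F(x^\star)}\epsilon\Big)\ \text{iterations.}$$

**Remark 2.** *For $n\ge2$, the choice $b=2$ gives (2) iteration for iteration, at the cost of AIGD. For every $n\ge1$, the choice $b=1$ gives (2) after the same $2K$ gradient evaluations, using $2K$ proximal steps.*

**Proof of Theorem 1:**

*Normalization.* Replace $f_i(x)$ and $h(x)$ by

$$f_i(x^\star+x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x\rangle\quad\text{and}\quad h(x^\star+x)-h(x^\star)+\langle\nabla f(x^\star),x\rangle .$$

This shifts the points of the algorithm by $-x^\star$ and each $\alpha_i$ by $-\nabla f_i(x^\star)$, and it preserves the objective gap. We may thus assume that every $f_i$ and $h$ attain the minimum value $0$ at $x^\star=0$. In particular,

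$$f_i(x)\ge\frac1{2L}\|\nabla f_i(x)\|^2,\qquad h(x)\ge\frac\mu2\|x\|^2.\tag{7}$$

For a state $(x,z,\alpha_1,\dots,\alpha_n)$ define

$$\Phi=\frac1n\sum_i\Phi_i(x,\alpha_i),\qquad P=\Phi+\frac{\tau}{2Ln}\sum_i\|\alpha_i\|^2,\qquad Q=\frac12h(x)+\frac{3\mu}4\|z\|^2 .$$

We show that $P+Q$ contracts. Fix an iteration and condition on the past, so that $u=u_k$ and $y=y_k$ are fixed. Mark the new state by $+$, and put

$$G=\frac1n\sum_i\|\nabla f_i(y)\|^2,\qquad R=\frac1n\sum_i\|\nabla f_i(y)-\alpha_i\|^2 .$$

*The smooth part.* Average (4) over $i$, and do the same with Property 1 at the points $0$ and $y$:

$$f(y)\le\Phi+\langle\nabla f(y),y-x\rangle-\frac R{4L},\qquad f(y)\le\langle\nabla f(y),y\rangle-\frac G{2L}.$$

Combine these with weights $1-\tau$ and $\tau$. Since $y-(1-\tau)x=\tau u$,

$$f(y)+\frac{\tau G}{2L}-\frac{\tau R}{4L}\le(1-\tau)\Phi+\tau\langle\nabla f(y),u\rangle-\frac R{4L}.$$

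Each index is sampled with probability $2\nu$. So (3), (5) and (6) bound $\mathbb EP^+$ by $(1-\nu)P$ plus $\nu$ times the left side above. Using $\Phi\le P$ and $\theta=\nu\tau$, we obtain

$$\mathbb EP^+\le(1-\theta)P+\theta\langle\nabla f(y),u\rangle-\frac{\nu}{4L}R.\tag{8}$$

*The proximal part.* Step 1 gives $(z-u)/s-\bar\alpha\in\partial h(u)$. By (7) and the strong convexity of $h$,

$$\frac12h(u)+\frac{3\mu}4\|u\|^2\le h(u)+\frac\mu2\|u\|^2\le\Big\langle\frac{z-u}s-\bar\alpha,u\Big\rangle\le\frac{\|z\|^2-\|u\|^2}{2s}-\langle\bar\alpha,u\rangle .$$

Multiply by $\theta$ and use $\theta/(2s)=(1-\theta)\,3\mu/4$ to get

$$\frac\theta2h(u)+\frac{3\mu}4\|u\|^2\le(1-\theta)\frac{3\mu}4\|z\|^2-\theta\langle\bar\alpha,u\rangle .$$

The batch average in Step 4 has mean $\nabla f(y)-\bar\alpha$, and its second moment is at most $R$ by Jensen's inequality. Since $\eta=2\theta/(3\mu)$,

$$\frac{3\mu}4\mathbb E\|z^+\|^2\le\frac{3\mu}4\|u\|^2-\theta\langle\nabla f(y)-\bar\alpha,u\rangle+\frac{\theta^2}{3\mu}R .$$

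Adding the last two displays and using $h(x^+)\le(1-\theta)h(x)+\theta h(u)$ gives

$$\mathbb EQ^+\le(1-\theta)Q-\theta\langle\nabla f(y),u\rangle+\frac{\theta^2}{3\mu}R.\tag{9}$$

*The sum.* The choice of $\tau$ ensures $\theta^2/(3\mu)\le\nu/(4L)$. Hence (8) and (9) add up to

$$\mathbb E[P^++Q^+]\le(1-\theta)(P+Q).$$

At every iteration, $P+Q\ge f(x)+\frac12h(x)\ge\frac12F(x)$. At the start $\Phi=f(x_0)$ by Lemma 1, so (7) gives $P\le2f(x_0)$ and $Q\le2h(x_0)$. Thus $\mathbb EF(x_K)\le4(1-\theta)^KF(x_0)$, and the iteration count follows from $1-\theta\le e^{-\theta}$.

It remains to compare with $\rho$. If $n<3\kappa/4$, both batch sizes give $\theta\ge1/\sqrt{3n\kappa}$, so $1-\theta\le(1+\theta)^{-1}\le\rho$. If $n\ge3\kappa/4$, then $b=2$ gives $\theta\ge\frac3{4n}$, while $b=1$ gives $(1-\theta)^2=(1-\frac1{2n})^2\le1-\frac3{4n}$. □

## 5 A Counterexample for the Original Algorithm

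This section shows why a repair is needed. It is independent of Section 4, and the symbols $\tau,s,u_k,x_k,y_k$ now refer to AIGD.

Denote the parameters of [Liu *et al.*, 2019] by $\beta,\theta_A,\eta_A,\alpha_A$. They satisfy $\alpha_A=8n/\beta$ and $\theta_A=1/(L\alpha_A\eta_A)$, while the scaling factor $\beta$ is left unspecified. With $u_k=z_k/\beta$ and $\tau=\beta\theta_A$, AIGD reads

$$\begin{aligned}
y_k&=\tau u_{k-1}+(1-\tau)x_{k-1},\\
g_k&=\nabla f_{i_k}(y_k)-\nabla f_{i_k}(\phi_{i_k}^{k-1})+\tfrac1n\textstyle\sum_j\nabla f_j(\phi_j^{k-1}),\\
u_k&=\operatorname{prox}_{sh}(u_{k-1}-sg_k),\\
x_k&=\tau u_k+(1-\tau)x_{k-1},\qquad\phi_{i_k}^k=x_k.
\end{aligned}\tag{10}$$

Here $i_k$ is uniform and the other $\phi_j$ are unchanged. Their equation (4) gives $s=\eta_A/\tau$, whereas their proof uses $s=\eta_A/\beta$. We allow any $s>0$.

AIGD changes its parameters in the last iteration. We therefore let the output $\hat x_K$ be the result of $K-1$ steps of (10) followed by one step with parameters $\tau',s'$. We take $\tau,\tau'\in(0,1)$. Their proof treats $x_k$ as a convex combination, and with a weight above $1$ it can leave the domain of $h$.

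**Theorem 2.** *Let $n=10m$ with an integer $m\ge13$, and let $\kappa\ge n^2$. For $x=(x^{(1)},x^{(2)})\in\mathbb R^2$ put*

$$f_i(x)=\frac L2(x^{(1)}+1)^2\ \ (i\le m),\qquad f_i=0\ \ (i>m),\qquad h(x)=\frac\mu2\|x+(1,1)\|^2 .$$

*Start AIGD at the origin, so that $x_0=u_0=\phi_j^0=0$. Then for all $\tau,\tau'\in(0,1)$ and $s,s'>0$,*

$$\limsup_{K\to\infty}\big(\mathbb E[F(\hat x_K)-F(x^\star)]\big)^{1/K}\ge1-\frac{80}{n\sqrt\kappa}.$$

**Remark 3.** *In this range $\rho\le1-1/(2\sqrt{n\kappa})$. So (2) fails once $n>25600$, even if its hidden constant depends on the instance. For large $n$, every rate $1-c/\sqrt{n\kappa}$ with a fixed $c>0$ fails as well.*

*The error in the published proof can be located. In its Case 1, the identity imposed on the coefficients of the distance terms forces $\beta=3$. Then $\beta\theta_A=9/(8\sqrt{3n\kappa})<9/(16n)$. However, its inequality marked (c) requires $\beta\theta_A>2/(\alpha_A-1)>3/(4n)$.*

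**Remark 4.** *Driggs et al. [2022] analyze nearly the same recursion, with the table refreshed at $y_k$. For single samples they obtain a rate $1-\Omega(1/(n\sqrt\kappa))$, which has the order appearing in Theorem 2. For momentum without variance reduction, failures of acceleration were shown by Kidambi et al. [2018] and Liu and Belkin [2020].*

**Proof of Theorem 2:**

Recursion (10) commutes with translations, so move the minimizer to $0$ and the starting point to $(1,1)$. The gap at $x$ is at least $\frac\mu2\|x\|^2$. Put $p=1-\tau$, $q=1/(1+s\mu)$ and $\sigma=1-q$.

*Small parameters are slow.* In the second coordinate $g_k=0$, so $u_k=q^k$, and induction gives $x_k\ge\max\{p,q\}^k$. Thus $\hat x_K\ge(1-\tau')\max\{p,q\}^{K-1}$. This proves the claim if $\min\{\tau,\sigma\}\le40/(n\sqrt\kappa)$.

Otherwise, since $\kappa\ge n^2$, the number $\lambda:=\tau\sigma\kappa$ satisfies

$$\lambda\ge1600/n^2,\qquad\tau+\sigma\le\lambda/20.\tag{11}$$

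From now on all variables denote first coordinates. We assume $\sum_K\mathbb E\hat x_K^2<\infty$ and derive a contradiction. It follows that the limit superior is at least $1$.

*The recursion.* Let $\mathbb E_k$ denote expectation given the first $k$ samples. Set $v_0=0$, $v_k=x_k-x_{k-1}$, and

$$\bar\phi_k=\frac1m\sum_{j\le m}\phi_j^k,\qquad\delta_k=y_{k+1}-\bar\phi_k,\qquad w_k=\mathbf 1_{\{i_{k+1}\le m\}}\big(y_{k+1}-\phi^k_{i_{k+1}}\big),\qquad\xi_k=w_k-\frac{\delta_k}{10}.$$

Then $\mathbb E_k\xi_k=0$ and $\mathbb E_kw_k^2=\frac1n\sum_{j\le m}(y_{k+1}-\phi_j^k)^2\ge\delta_k^2/10$. Consequently,

$$\mathbb E_k\xi_k^2\ge\tfrac9{10}\,\mathbb E_kw_k^2\ge\tfrac9{100}\,\delta_k^2.\tag{12}$$

From (10) we have $\tau u_k=\tau x_k+pv_k$, $\ y_{k+1}=x_k+pv_k$ and $g_{k+1}=L(y_{k+1}/10+\xi_k)$. Substituting these into $v_{k+1}+\tau x_k=\tau u_{k+1}=q\tau u_k-\lambda g_{k+1}/L$ gives

$$v_k-v_{k+1}=D_k+\lambda\xi_k,\qquad D_k:=\gamma v_k+\omega x_k,\tag{13}$$

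where $\gamma=1-pq+p\lambda/10$ and $\omega=\tau\sigma+\lambda/10>0$. By (11),

$$2\gamma+\omega\le2(\tau+\sigma)+3\lambda/10\le2\lambda/5.$$

*Summability.* For random sequences write $\langle X,Y\rangle=\sum_{k\ge0}\mathbb E[X_kY_k]$, with norm $\|\cdot\|$ and Hilbert space $\mathcal H$. Write $X^+_k=X_{k+1}$.

A last step taken from state $k$ queries $y'_k=x_k+tv_k$, where $t=\tau'p/\tau\ge0$. By (12) applied to that step, the conditional variance of $\hat x_{k+1}$ is at least a fixed positive multiple of $\sum_{j\le m}(y'_k-\phi_j^k)^2$. Hence $y'-\phi_1$ and $y'-\phi_2$ lie in $\mathcal H$. At each step at least one of $\phi_1,\phi_2$ is unchanged, so

$$|y'_{k+1}-y'_k|\le\sum_{j=1}^2\big(|y'_{k+1}-\phi_j^{k+1}|+|y'_k-\phi_j^k|\big).$$

The increments of $y'$, which equal $(1+t)v^+-tv$, therefore have a finite norm $M$. The norms $N_j=(\sum_{k\le j}\mathbb Ev_k^2)^{1/2}$ are finite and satisfy $(1+t)N_j\le M+tN_j$. So $v\in\mathcal H$.

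Next, $D_k=\mathbb E_k[v_k-v_{k+1}]$ shows that $D\in\mathcal H$. By (13) and (12), also $x,\xi,w,\delta\in\mathcal H$. Since $x_0=1$ and $x\in\mathcal H$, we have $v\ne0$.

*An energy identity.* Summing $2x_kv_k=v_k^2+x_k^2-x_{k-1}^2$ over $k\ge1$ gives $2\langle x,v\rangle=\|v\|^2-1$. Also $\|v^+\|=\|v\|$. Since $\mathbb E_k\xi_k=0$, (13) yields

$$\|D\|^2+\lambda^2\|\xi\|^2=\|v-v^+\|^2=2\langle v,v-v^+\rangle=2\langle v,D\rangle=(2\gamma+\omega)\|v\|^2-\omega\le\tfrac{2\lambda}5\|v\|^2 .$$

In particular $\langle v,D\rangle\ge0$. The left side is at least $2\lambda\|D\|\|\xi\|$, so (12) and (11) give

$$\|\delta\|\,\|D\|\le\tfrac{10}3\|\xi\|\,\|D\|\le\tfrac23\|v\|^2,\qquad\|w\|\le\frac{2}{3\sqrt\lambda}\|v\|\le\frac m6\|v\|.$$

*The contradiction.* Let $\Delta_k=\bar\phi_{k+1}-\bar\phi_k$. Because $x_{k+1}-y_{k+1}=v_{k+1}-pv_k$, we have $m|\Delta_k|\le|w_k|+|v_{k+1}|+|v_k|$. Thus

$$\|\Delta\|\le\Big(\frac16+\frac2m\Big)\|v\|<\frac13\|v\|.$$

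Put $e=x-\bar\phi=\delta-pv\in\mathcal H$. Then $v^+=e^+-e+\Delta$, and $\langle v^+,e^+\rangle=\langle v,e\rangle$ because $v_0=0$. Therefore

$$\|v\|^2=\langle e,v-v^+\rangle+\langle v^+,\Delta\rangle=\langle\delta,D\rangle-p\langle v,D\rangle+\langle v^+,\Delta\rangle<\tfrac23\|v\|^2+\tfrac13\|v\|^2,$$

which is impossible. □

## 6 Conclusions

The main theorem of [Liu *et al.*, 2019] is false for AIGD. Our counterexample lies in the regime $n<3\kappa/4$, and we make no claim about AIGD in the other regime. The guarantee itself is attainable in both regimes, at the same gradient cost and with only a gradient table. Once the anchor point and the table move at the same expected speed, it follows from Lemma 1 by adding (8) and (9).
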